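# Tight Lower Bounds for Learning Sufficient Extensions of Linear Causal Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given exact regression coefficients, the dataRSE algorithm of Massidda, Bacciu and Magliacane completes a partially specified linear causal abstraction into a causally sufficient one. We determine the cost of replacing exact regression by samples. We consider sparse, well-conditioned Gaussian models on $d$ variables, with a known graph and constant non-collinearity margins. Recovery takes $\Theta(\kappa^2\log d)$ samples, where the *amplification* $\kappa$ can be exponential in the abstract depth. Below this threshold, no learner can tell whether the smallest consistent extension has at most $d^\delta$ or more than $d-d^\delta$ variables, even with adaptive bounded interventions. Asking only for approximate consistency removes the statistical obstacle, since $O(\log d)$ samples then suffice for every $\kappa$. Our main result is that this does not help efficient learners. Unless $\mathsf{NP}=\mathsf{RP}$, they still need $\Omega(\kappa^2\log d)$ samples to find an approximately consistent extension with at most $d-d^\delta$ variables, even when an exact one with $d^\delta$ variables exists.

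## 1 Introduction

A causal abstraction describes a large causal model through a few aggregate variables that respond to interventions as the original system does (Rubenstein et al., 2017; Beckers and Halpern, 2019). An expert may be able to define some of these variables, such as a treatment and an outcome, but rarely all their confounders.

Massidda et al. (2026) show that, in linear models, the missing variables can be inferred. Their dataRSE algorithm proceeds upstream from the provided variables and groups low-level variables whose effects on the current abstraction are collinear. They prove it correct under a non-collinearity condition, assuming exact regression. With finite samples, they observe that accuracy declines with the depth of the recursion. This leaves open whether a better algorithm could avoid the decline, perhaps by fitting all levels jointly, by using interventions, or by accepting a larger or slightly inconsistent abstraction.

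We show that, in the worst case, none of these options improves the sample complexity of efficient learning by more than a constant factor over a thresholded form of their recursion. Our contributions are as follows.

1. We introduce the amplification $\kappa$ of an extension and prove that $O(\kappa^2\log d)$ samples suffice for recovery in polynomial time. Exhaustive search finds an approximately consistent extension of no larger size from $O(\log d)$ samples (Section 3).
2. We construct models satisfying all the assumptions of dataRSE in which exponentially small changes of the weights set the inputs of a Boolean circuit. The output of the circuit determines whether the model can be compressed (Section 4).
3. We prove that recovery requires $\Omega(\kappa^2\log d)$ samples. Unless $\mathsf{NP}=\mathsf{RP}$, so does any substantial approximate compression in polynomial time (Section 5).

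## 2 Background

The low-level model is a linear Additive Noise Model $x=xW+e$ on an acyclic graph with $d$ variables. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sin(u,v)$ for the sine of the angle between the lines spanned by $u$ and $v$.

We follow the terminology of Massidda et al. (2026). An abstract variable $Y$ has a *relevant set* $R_Y$ and an *abstraction vector* $t_Y$, and takes the value $y=x_{R_Y}t_Y$. Relevant sets are disjoint, and we pad $t_Y$ with zeros when needed. The *block* $B_Y$ consists of $R_Y$ and the non-relevant variables that reach $R_Y$ through non-relevant variables only.

For $Y\ne Z$, the abstract graph has an edge $Y\to Z$ if some variable of $R_Y$ has a child in $B_Z$. The relevant sets are *graphically consistent* if every variable of $R_Y$ then has one. They are *sufficient* if the blocks are disjoint.

Some abstract variables are *provided*, together with unit abstraction vectors. The graph is *clean*: every variable is an ancestor of a provided relevant variable, possibly itself. An *extension* adds relevant sets for *new* abstract variables, and its *size* is its total number of abstract variables. We call it *admissible* if it is sufficient and graphically consistent. Equivalently, its blocks partition the variables so that:

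- **(B1)** every non-relevant variable has a child, and all its children lie in its own block;
- **(B2)** all relevant variables of a block have children in the same other blocks.

An admissible extension is a *minimal sufficient extension*, or belongs to the MiSE, if dropping any non-empty family of new relevant sets destroys sufficiency.

**Lemma 1 (Minimality).** *An admissible extension has an acyclic abstract graph. It belongs to the MiSE if and only if every new abstract variable has at least two children.*

*Proof.* See Appendix A.1.

For an edge $Y\to Z$ of an admissible extension, let $K_{YZ}$ consist of the columns of $W_{R_Y,B_Z}(I-W_{B_Z,B_Z})^{-1}$ indexed by $R_Z$. Solving the equations of $B_Z$ gives

$$z=\sum_{Y\to Z}x_{R_Y}K_{YZ}t_Z+e_{B_Z}s_Z,\qquad s_Z=(I-W_{B_Z,B_Z})^{-1}t_Z. \tag{1}$$

The variables in the sum are linearly independent, and independent of $e_{B_Z}$. Hence (1) is an abstract structural equation, with noise supported on $B_Z$, exactly when there are coefficients with

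$$K_{YZ}t_Z=m_{YZ}t_Y\quad\text{for every edge }Y\to Z. \tag{2}$$

This is the block condition of Massidda et al. (2024). It gives consistency under all interventions on complete relevant sets; see Fan and Zhang (2026) on the choice of intervention domain. We set $m_{YZ}=0$ on non-edges.

**Definition 2 (Consistency).** An admissible extension is *parametrically consistent* if (2) holds for unit vectors with non-zero entries. It is *$\varepsilon$-consistent* if there are unit vectors and coefficients with $\|K_{YZ}t_Z-m_{YZ}t_Y\|\le\varepsilon$ on every abstract edge. In both cases, the provided vectors are kept.

## 3 Theory of Finite-Sample Recovery

Equation (2) determines the vector of a parent from that of a child through the matrix $P_{YZ}=K_{YZ}/m_{YZ}$. This matrix preserves the length of $t_Z$, but it may stretch an error in another direction. We call an abstract variable *plain* if it is provided or has a singleton relevant set, so that its vector needs no estimation.

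**Definition 3 (Amplification).** A *route* is a shortest abstract path $Y_0\to\dots\to Y_k$ from $Y_0$ to the set of plain variables. The *amplification* of a parametrically consistent extension is the maximum over routes of

$$\sum_{i=0}^{k-1}\left\|P_{Y_0Y_1}\cdots P_{Y_{i-1}Y_i}\right\|,$$

where the empty product is the identity.

To isolate this quantity, we exclude weak abstract effects, nearly collinear coefficients and ill-conditioned data. Fix a margin $\gamma\in(0,1/100]$. The constants $C$ below depend only on $\gamma$.

**Definition 4 (Regular Models).** For $\kappa\ge1$, the class $\mathcal M(d,\kappa)$ contains the models, with their provided variables, that satisfy the following conditions.

- **(R1)** The noise terms are independent centered Gaussians with variances in $[1/2,2]$. Every variable has at most $1/\gamma$ neighbors. All absolute row and column sums of $W$ are at most $1/2$.
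- **(R2)** There is a parametrically consistent *reference extension* in the MiSE, with amplification at most $\kappa$. Its vector entries and edge coefficients have magnitude at least $\gamma$.
- **(R3)** Let $\mathcal K$ be any set of its abstract variables containing the provided ones. If $Y,Y'\notin\mathcal K$ are distinct, all children of $Y$ are in $\mathcal K$, and some child of $Y'$ is in $\mathcal K$, then $\sin(m_{Y,\mathcal K},m_{Y',\mathcal K})\ge\gamma$.
- **(R4)** The standing assumptions of Massidda et al. (2026) hold. Both models are faithful, there are no cancelling paths to abstract variables, and the low-level and abstract noise terms are faithful to the graph joining them.

Only the lower bounds involve (R4), which makes them stronger. The next lemma describes the intermediate stages of the recursion.

**Lemma 5 (Unresolved Blocks).** *Keep only the reference relevant sets indexed by $\mathcal K$. For $Z\in\mathcal K$, every variable in the reference block $B_Z$ still lies only in the block of $Z$. Every other variable lies in at least two blocks.*

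*Proof.* See Appendix A.1.

In particular, every child in $\mathcal K$ of a missing abstract variable is confounded. Thus (R3) is the non-collinearity condition of dataRSE with a margin, and dataRSE with exact regression recovers the reference extension of every regular model. Algorithm 1 is a thresholded form of that recursion.

**Algorithm 1 (Thresholded Extension).**

1. Estimate $\hat W$ by regressing each variable on its parents. Let $\mathcal K$ contain the provided variables, with $\hat t_Z=t_Z$ and $\rho(Z)=0$.
2. For $Z\in\mathcal K$, let $C_Z$ contain the variables that currently lie only in the block of $Z$. If these sets cover all variables, return the relevant sets and vectors.
3. For every uncovered $X$ with a covered child, compute $\hat a_X\in\mathbb R^{\mathcal K}$, where $\hat a_X(Z)=\hat W_{X,C_Z}(I-\hat W_{C_Z,C_Z})^{-1}\hat t_Z$.
4. Let $X_0$ be the last uncovered variable in a topological order. Create $Y$ with $R_Y=\{X:\sin(\hat a_X,\hat a_{X_0})\le\gamma/2\}$.
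5. If $|R_Y|=1$, set $\hat t_Y=1$ and $\rho(Y)=0$. Otherwise, choose $Z$ with least $\rho(Z)$ such that $X_0$ has a child in $C_Z$. Normalize $(\hat a_X(Z))_{X\in R_Y}$ to obtain $\hat t_Y$, and set $\rho(Y)=\rho(Z)+1$.
6. Add $Y$ to $\mathcal K$ and return to Step 2.

**Theorem 6 (Efficient Recovery).** *Let $0<\xi\le\gamma^4/10$. On every model in $\mathcal M(d,\kappa)$, given $n\ge C\kappa^2\xi^{-2}\log d$ observational samples, Algorithm 1 returns the reference extension and all its vectors within distance $\xi$, up to sign, with probability at least $0.9$. It takes time polynomial in $n$ and $d$.*

*Proof.* See Appendix A.2.

**Proposition 7 (Amplification and Depth).** *If the longest abstract path has $D$ edges, the amplification is at most $D\gamma^{-D}$. If $W$ and the provided vectors are non-negative, it is at most $D/\gamma$.*

*Proof.* See Appendix A.3.

A practitioner may be content with any small abstraction that is nearly consistent. Statistically, this goal does not depend on the amplification.

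**Proposition 8 (Approximate Extension).** *For $0<\varepsilon\le1$, exhaustive search with $C\varepsilon^{-2}\log d$ observational samples finds an $\varepsilon$-consistent member of the MiSE, no larger than the reference extension, with probability at least $0.9$.*

*Proof.* See Appendix A.3.

## 4 Hiding a Circuit in a Causal Abstraction

Let $\Phi$ be a monotone circuit with input wires $(j,+)$ and $(j,-)$ for $j=1,\dots,J$. Its AND gates have one or two distinct inputs, and its OR gates have two. Each wire feeds at most two gates, and the output wire feeds none. For $\sigma\in\{\pm1\}^J$, let $\Phi(\sigma)$ be the output when exactly the inputs $(j,\sigma_j)$ are true.

Given $h\ge3$ and $L\ge0$, we define a model $\mathcal L_\sigma$ whose graph does not depend on $\sigma$. Intuitively, a *tower* magnifies an almost invisible bit $\sigma_j$ until it decides whether two variables can be aggregated. Graphical consistency propagates these decisions through the circuit. If the output is false, a long *tail* breaks into singletons.

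All noise variances are $1$. Edges have weight $w=1/16$ unless stated otherwise.

**Anchors.** Take variables $S_0,S_1,\dots$ with $S_1\to S_0$ and $S_k\to S_{k-1},S_{k-2}$ for $k\ge2$. The provided treatment and outcome are $\{S_1\}$ and $\{S_0\}$. Whenever a component needs a *fresh anchor*, it takes the next unused variable among $S_2,S_4,\dots$. The chain ends at the last one used.

**Towers.** For each $j$, take pairs of variables $A_1,\dots,A_h$ and two fresh anchors $S,S'$. Define

$$G=\frac12\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad u_k=\binom11+\sigma_j2^{k-h-1}\binom1{-1},$$

so that $Gu_{k-1}=u_k$. The weights from $A_k$ to $A_{k-1}$ are $wG$ for $k\ge2$, and those from $A_k$ to $A_{k-2}$ are $wG^2$ for $k\ge3$. The weights from $A_1$ to each of $S,S'$ are $wu_1$, and those from $A_2$ to $S$ are $wu_2$. Only these last six weights depend on $\sigma_j$.

**Input wires.** Each wire is represented by a pair of variables. Both variables of $(j,b)$ point to a fresh anchor. Their weights to the pair $A_h$ of tower $j$ are $wQ_b$, where $Q_+=\operatorname{diag}(1,3)$ and $Q_-=\operatorname{diag}(3,1)$. Thus $Q_bu_h=(3/2,3/2)^\top$ if $b=\sigma_j$, and otherwise its entries are $1/2$ and $9/2$.

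**Gates.** Both variables of the wire $(g_1,g_2)$ leaving a gate point to a fresh anchor.

- For an AND gate, add $g_1\to p_1$ and $g_2\to p_2$ for each input wire $(p_1,p_2)$.
- For an OR gate with inputs $(p_1,p_2)$ and $(q_1,q_2)$, add four variables $o_{\alpha\beta}$, with $\alpha,\beta\in\{1,2\}$, all pointing to one more fresh anchor. Add the edges $o_{\alpha\beta}\to p_\alpha,q_\beta$, together with $g_1\to o_{11},o_{22}$ and $g_2\to o_{12},o_{21}$.

**Tail.** Call the variables of the output wire $F_{-1},F_0$. Add $F_1,\dots,F_L$ with $F_k\to F_{k-1},F_{k-2}$. The other $d-L$ variables form the *core*.

We now define the extension $R^\sigma$. Each anchor and each tower pair is a relevant set. A true wire is one relevant set, and a false wire is two singletons. In an OR gate, $o_{\alpha\beta}$ and $o_{\alpha'\beta'}$ share a set exactly when $p_\alpha,p_{\alpha'}$ share a set and $q_\beta,q_{\beta'}$ share a set. The tail variables are non-relevant if $\Phi(\sigma)=1$, and singletons otherwise. In the first case, $R^\sigma$ has size at most $d-L$.

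**Lemma 9 (Regularity).** *Arbitrarily close to $\mathcal L_\sigma$ there is a model $\tilde{\mathcal L}_\sigma\in\mathcal M(d,2^h)$ with the same graph and provided variables, whose reference extension is $R^\sigma$.*

*Proof.* See Appendix A.4.

The perturbation serves only to ensure (R4). We always take it to change each weight by at most $1/1000$. The next lemma shows that every way of compressing the model encodes an input accepted by the circuit. We call a pair *merged* if its variables lie in one block.

**Lemma 10 (Decoding).** *Consider an admissible extension of size at most $L$. Set $\hat\sigma_j=+1$ if the wire $(j,+)$ is merged, and $\hat\sigma_j=-1$ otherwise.*

1. *If the extension is $1/100$-consistent on $\tilde{\mathcal L}_\sigma$, then $\Phi(\hat\sigma)=1$.*
2. *If it is parametrically consistent on $\tilde{\mathcal L}_\sigma$, then $\Phi(\sigma)=1$.*

*Proof.* See Appendix A.5.

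## 5 Lower Bounds

A *learner* knows the graph and the provided relevant sets and vectors. It collects $n$ samples, each under an adaptively chosen, possibly empty, do intervention with values in $[-1,1]$. Its *transcript* consists of its random bits, interventions and samples.

About $4^h$ samples reveal substantial information on each $\sigma_j$. To gain a further logarithmic factor, we store each secret bit as a product of many tower bits. Let $J=Nr$, divide the towers into $N$ groups of size $r$, and let $\pi(\sigma)\in\{\pm1\}^N$ list the products within the groups.

Let $\mathbb Q$ be the law of the transcript on $\mathcal L_\sigma$ for uniformly random $\sigma$. Let $\mathbb Q_a$ be its law when $\sigma$ is uniform subject to $\pi(\sigma)=a$.

**Lemma 11 (Hidden Parities).** *If $r\ge(100N)^4$ and $n\le4^h\ln(r)/20$, then $\operatorname{TV}(\mathbb Q_a,\mathbb Q)\le0.05$ for every $a$.*

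*Proof.* See Appendix A.6.

For the two theorems below, fix a rational $\delta\in(0,1/2]$. Let $d$ be sufficiently large in terms of $\delta$, and suppose that

$$8\le\kappa\le2^{d^{\delta/2}},\qquad n\le\frac{\delta}{400}\,\kappa^2\ln d. \tag{3}$$

A circuit that computes a single parity shows that Theorem 6 is optimal in $\kappa$ and $d$.

**Theorem 12 (Statistical Lower Bound).** *Under (3), no learner distinguishes the following two cases with probability at least $2/3$ throughout $\mathcal M(d,\kappa)$:*

1. *the reference extension has size at most $d^\delta$;*
2. *every parametrically consistent admissible extension has size greater than $d-d^\delta$.*

*In particular, no learner recovers the reference extension with that probability.*

*Proof.* See Appendix A.7.

One tower already shows that an exponential dependence on depth is unavoidable.

**Proposition 13 (Exponential Cost of Depth).** *For every $h\ge4$, there are two regular models on the same graph, with $2h+13$ variables and abstract depth $h+5$, such that recovering the reference relevant sets with probability $2/3$ on both requires more than $4^h/50$ samples.*

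*Proof.* See Appendix A.7.

Finally, we let the circuit verify that the parities satisfy a formula. Exact regression then reads a satisfying assignment from the low-order digits of the weights. A learner with too few samples must find one itself.

**Theorem 14 (Computational Lower Bound).** *Let $\kappa=\kappa(d)$ be an integer computable in time polynomial in $d$. Suppose that a learner satisfies (3) and runs in time polynomial in $d$. Suppose also that, on every model in $\mathcal M(d,\kappa)$ whose reference extension has size at most $d^\delta$, it returns with probability at least $2/3$ a $1/100$-consistent admissible extension of size at most $d-d^\delta$. Then $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* See Appendix A.7.

The learner need not return a minimal extension or any abstraction vector. On the hard instances, making every variable a singleton is always consistent and has size $d$. Hence an efficient learner cannot even remove $d^\delta$ variables from the trivial solution, although all but $d^\delta$ can be removed.

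For example, let $\kappa=d^k$ for a fixed integer $k\ge1$. Approximate extension then takes $O(\log d)$ samples without a time limit. Unless $\mathsf{NP}=\mathsf{RP}$, it takes $\Theta(d^{2k}\log d)$ samples in polynomial time.

## 6 Related Work

The closest work is Massidda et al. (2026), from which we take the problem, the non-collinearity condition and the recursion behind Algorithm 1. It builds on the characterization of linear abstraction by Massidda et al. (2024). Kekić et al. (2024) also complete an abstraction around a known target, and prove identifiability for a fixed abstract graph. We are not aware of earlier finite-sample or computational lower bounds for sufficient extensions. Table 1 collects our results.

| Task | Unlimited time | Polynomial time |
|---|---|---|
| Recover the reference extension | $\Theta(\kappa^2\log d)$ | $\Theta(\kappa^2\log d)$ |
| Find a $1/100$-consistent extension of no larger size | $O(\log d)$ | $\Theta(\kappa^2\log d)$, unless $\mathsf{NP}=\mathsf{RP}$ |

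*Table 1: Sample complexity over $\mathcal M(d,\kappa)$ for $8\le\kappa\le\operatorname{poly}(d)$.*

Schulman and Srivastava (2016) construct ill-conditioned causal identification problems, and Sankararaman et al. (2019) study error propagation in linear models. Both concern latent confounding. In our setting, the low-level model is fully observed and easy to estimate, and the instability lies entirely in its abstraction.

Kiefer and Tang (2021) prove that deciding whether a Markov chain has an approximate quotient of a given size is NP-complete. Theorem 14 concerns a different kind of quotient. It holds under the promise of an exact solution, allows almost any compression, and locates the sample size at which hardness ends.

We borrow three ideas. Representing Boolean gates by equivalence of pairs comes from the P-completeness of bisimilarity (Balcázar et al., 1992). Placing a computational secret where only many samples reveal it goes back to Decatur et al. (2000). Blanc et al. (2025) do so with NP witnesses, and obtain tradeoffs for improper PAC learning that are sharp under exponential-time assumptions. Protecting a bit from noisy observation by splitting it into parity shares is the masking technique of Chari et al. (1999).

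## 7 Conclusion

Exact regression is an essential part of the guarantee for dataRSE. Even with a known sparse graph and constant margins, replacing it can require exponentially many samples. A thresholded form of the same recursion has optimal worst-case sample complexity up to constants. Unless $\mathsf{NP}=\mathsf{RP}$, it remains optimal among efficient learners when both consistency and size are relaxed. By Proposition 7, the exponential cost requires mixed signs, since non-negative models need only $O(D^2\log d)$ samples.

Our bounds are worst-case and do not determine the behavior of randomly generated models. They also use the exact graphical notion of sufficiency and interventions of bounded magnitude. We leave open what can be gained by tolerating weak residual confounding.

## Appendix A. Proofs

### A.1 Lemmas 1 and 5

By (B1) and (B2), any abstract walk starting at $Y$ can be followed by a low-level walk starting at any variable of $B_Y$. An abstract cycle would therefore give an infinite walk in a finite acyclic graph, which is impossible.

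**Minimality implies two children.** Let $Y$ be new. The topologically last variable of $B_Y$ has a child because the graph is clean, so $Y$ has a child. If $Z$ is its only child, dropping $R_Y$ joins $B_Y$ to $B_Z$ and preserves (B1). The blocks remain disjoint, so the extension is not minimal.

**Unresolved blocks.** Suppose that every new variable has at least two children, and keep only the sets indexed by $\mathcal K$. For $Z\in\mathcal K$, (B1) shows that the variables of $B_Z$ lie only in the block of $Z$.

Let $X\in B_Y$ with $Y\notin\mathcal K$. Follow abstract edges outside $\mathcal K$ until reaching a variable whose children are all in $\mathcal K$. Following this path from $X$, and continuing to two of those children, places $X$ in two blocks. This proves Lemma 5. It also shows that dropping new sets destroys sufficiency, which completes Lemma 1. ∎

### A.2 Theorem 6

**Estimating the weights.** By (R1), $\|W\|\le1/2$, so the covariance $\Sigma$ has eigenvalues in $[2/9,8]$. For $n\ge C\log d$, Bernstein's inequality and a union bound show that all empirical second moments have error $O(\sqrt{\log(d)/n})$ with probability at least $0.9$.

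The regression coefficients of $X$ are $\Sigma_{\mathrm{Pa}(X),\mathrm{Pa}(X)}^{-1}\Sigma_{\mathrm{Pa}(X),X}$. These matrices have bounded size and condition number, and all degrees are bounded. Thus, for $\eta\le1/4$, a sample of size $C\eta^{-2}\log d$ gives $\|\hat W-W\|\le\eta$.

For sets $A,B$, write $K=W_{A,B}(I-W_{B,B})^{-1}$, and define $\hat K$ likewise. The two inverses have norms at most $2$ and $4$, and they differ by at most $8\eta$. Hence, simultaneously for all $A,B$,

$$\|K\|\le1,\qquad\|\hat K-K\|\le8\eta. \tag{4}$$

Take $\eta=\gamma\xi/(32\kappa)$. We prove by induction that $\mathcal K$ consists of reference variables, that $\rho$ is their distance to the plain variables, and that $\|\hat t_Z-t_Z\|\le\xi$ for suitable signs.

**Relevant sets.** By Lemma 5, $C_Z=B_Z$. An uncovered $X$ with a covered child is therefore relevant to some missing $Y'$. By (2), the population version of $\hat a_X$ is

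$$a_X=t_{Y'}(X)\,m_{Y',\mathcal K},\qquad\|a_X\|\ge\gamma^2.$$

At most $1/\gamma$ entries are in error, each by at most $8\eta+\xi\le2\xi$. Thus $\sin(\hat a_X,a_X)\le2\xi\gamma^{-5/2}\le\gamma/5$.

The variable $X_0$ has children, and all of them are covered. By (B2), its abstract variable $Y$ has all its children in $\mathcal K$, and every member of $R_Y$ has a covered child. The sine is a metric on lines. Therefore $\sin(\hat a_X,\hat a_{X_0})\le2\gamma/5$ on $R_Y$, while (R3) makes it at least $3\gamma/5$ elsewhere. Step 4 recovers $R_Y$, and Step 5 computes its distance $\rho(Y)$.

**Vectors.** The choices in Step 5 trace a route $Y=Y_0\to\dots\to Y_k$. Write $P_i=P_{Y_iY_{i+1}}$. Then $\hat t_Y$ is proportional to $v_0$, where

$$v_k=t_{Y_k},\qquad v_i=(P_i+E_i)v_{i+1},\qquad\|E_i\|\le8\eta/\gamma.$$

Since $P_it_{Y_{i+1}}=t_{Y_i}$, we have

$$v_i-t_{Y_i}=\sum_{l=i}^{k-1}P_i\cdots P_{l-1}E_lv_{l+1}.$$

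Every suffix of a route is a route. Backward induction on $i$ gives $\|v_i-t_{Y_i}\|\le16\kappa\eta/\gamma=\xi/2$ and $\|v_i\|\le2$. Normalization at most doubles the error. ∎

### A.3 Propositions 7 and 8

**Proposition 7.** By (4), $\|P_{YZ}\|\le1/\gamma$, which gives the first bound. In the non-negative case, (2) lets us choose all vectors positive, by induction along routes. A product along a route is then a non-negative matrix sending one abstraction vector $t'$ to another $t$. Every unit vector is bounded entrywise in magnitude by $t'/\gamma$, so its image is bounded by $t/\gamma$. Each product thus has norm at most $1/\gamma$. ∎

**Proposition 8.** Take $\eta=\varepsilon/32$ in (4). Search the MiSE, taking new vectors from finite $\varepsilon/8$-nets of the unit spheres. Return a smallest extension whose residuals under $\hat W$ are at most $\varepsilon/2$. The rounded reference vectors qualify, because $|m_{YZ}|\le\|K_{YZ}\|\le1$. By (4), the true residuals of the output are at most $3\varepsilon/4$. ∎

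### A.4 Lemma 9

**Types.** Call each anchor, tower pair, wire and OR quadruple a *type*. All variables of a type have children in the same other types. Except for $S_0$ and $S_1$, each type has at least two child types, and

$$\text{no such set of child types is contained in another.} \tag{5}$$

Indeed, an anchor points to two consecutive anchors, one of which has odd index and is used by no other component. A wire or quadruple points to its fresh anchor and to a non-anchor, and no other type points to both. Tower pairs have distinct two-element child sets. The only larger child sets belong to gates, and contain neither tower pairs nor their anchors.

**Consistency.** The sets $R^\sigma$ satisfy (B1) and (B2). For gates, more is true: members of one relevant set have the same number of children, one or two, in each child set. This is immediate for AND gates and quadruples. For an OR gate with only $p$ true, the sets are $\{o_{11},o_{21}\}$ and $\{o_{12},o_{22}\}$, and each of $g_1,g_2$ has one child in each. The case of $q$ is symmetric. If both inputs are true, each has two children in the single set.

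Every new variable has two or three children, so $R^\sigma$ is in the MiSE by Lemma 1. Give $A_k$ the unnormalized vector $u_k$, and every other relevant set the all-ones vector. On every abstract edge, the construction gives

$$K_{YZ}u_Z=\mu_{YZ}u_Y,\qquad w/2\le\mu_{YZ}\le9w/2.$$

These vectors have norms in $[1,2]$ and entries at least $1/2$. After normalization, (2) holds with entries at least $1/4$ and $m_{YZ}\in[w/4,9w]$.

**Non-collinearity.** If a new variable $Y$ has a child that $Y'$ lacks, the sine in (R3) is at least $(w/4)/(9\sqrt3\,w)>1/100$. For different types, such a child exists by (5). It also exists if either variable is a tail singleton, since these have distinct pairs of children to which no core variable points. It exists for different sets of one quadruple by their definition, and for the two halves of a false gate because their children lie in different sets.

The remaining case is a false input wire. Up to order, its coefficient vectors are $w(1,1/\sqrt{10})$ and $w(1,9/\sqrt{10})$, and their sine exceeds $1/2$.

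**Amplification and weights.** Every wire and quadruple has an anchor child, so its routes have length at most one. Along a tower path from $A_k$ to $A_l$, the product in Definition 3 is $G^{k-l}\|u_l\|/\|u_k\|$, of norm at most $2^{k-l}$. The amplification is therefore at most $2^h-1$. Every variable has at most eight neighbors, and all absolute row and column sums are at most $6w=3/8$.

Thus (R1)–(R3) hold with strict inequalities. They persist under the perturbation of Lemma 17, which ensures (R4). ∎

### A.5 Lemma 10

Taking all types as relevant sets, with the tail non-relevant, gives an admissible extension. By (5) and Lemma 15, its blocks contain those of every admissible extension. Hence core variables of different types never share a block, and all core variables are relevant by (B1).

By (B2), a relevant tail variable cannot share a block with a variable of the output wire, because only the latter has an anchor child. Core variables have no children in their own type or in the tail. Consequently, between core relevant sets, $K_{YZ}$ is simply $W_{R_Y,R_Z}$.

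**The output is merged.** Suppose otherwise. We show that $F_{-1},\dots,F_L$ lie in distinct blocks, contradicting the size bound. Assume this up to $F_{k-1}$. Then $F_k$ has children in two blocks, so it is relevant. For $k=1$, the preceding paragraph gives the claim. For $k\ge2$, it cannot share the block of $F_{k-1}$, which has a child in the block of $F_{k-3}$ while $F_k$ has none. The block of $F_k$ is thus a proper ancestor of all the earlier blocks, and differs from them by acyclicity.

**Gates are sound.** By (B2), a merged AND wire has all its inputs merged. If an OR wire is merged, then $o_{11}$ shares a block with $o_{12}$ or $o_{21}$. Applying (B2) again shows that $q$ or $p$ is merged. Therefore $\Phi$ accepts every assignment that makes all merged input wires true. Also by (B2), if $(j,b)$ is merged, so is the pair $A_h$ of tower $j$.

**Approximate consistency.** Suppose that $(j,b)$ is merged, and let $t=(t_1,t_2)^\top$ be the unit vector of $A_h$. For the unperturbed weights, the residuals on the two edges leaving this wire are at most $0.012<w/4$. Thus $(1,1)^\top$ and $Q_bt$ are within $1/4$ of one line. Their determinant has magnitude at most $(\sqrt2+3)/4<\sqrt2$.

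If both input wires of tower $j$ were merged, this would give

$$4>(3t_2-t_1)^2+(t_2-3t_1)^2=10-12t_1t_2\ge4.$$

Hence at most one is merged, and $\hat\sigma$ makes every merged input true. This proves the first claim.

**Exact consistency.** Suppose again that an input wire of tower $j$ is merged. If $A_k$ is merged and $k\ge2$, then $A_{k-1}$ is merged. Otherwise, (2) would make the columns of the invertible matrix $W_{A_k,A_{k-1}}$ collinear. All pairs of the tower are therefore merged.

Starting from the edge $A_1\to S$, equation (2) forces their vectors to be the reference vectors, up to sign. The wire $(j,-\sigma_j)$ cannot then be merged, because its two coefficient rows are not collinear. Thus $\sigma$ makes every merged input true. ∎

### A.6 Lemma 11

The density of a transcript on $\mathcal L_\sigma$ is a factor independent of $\sigma$ times $\prod_j\ell_j(\sigma_j)$. Here $\ell_j$ collects the conditional densities of the two anchors of tower $j$, whenever they are not intervened on. Write $\Lambda_j=\ell_j(\sigma_j)/\ell_j(-\sigma_j)$.

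**One tower.** We claim that

$$\mathbb E_\sigma\Lambda_j\le\exp(5n4^{-h}),\qquad\mathbb E_\sigma\Lambda_j^{-1}=1. \tag{6}$$

The equality holds because the two laws have the same support. For the inequality, consider one sample under a fixed intervention. By induction in topological order, every variable has $L^2$ norm at most $2$.

Flipping $\sigma_j$ shifts the conditional means of $S'$ and $S$ by Gaussian variables $\Delta'$ and $\Delta$, which are linear in the tower variables. Their $L^2$ norms are at most $\frac12 2^{-h}$ and $\frac32 2^{-h}$. We take the shift of an intervened anchor to be zero.

The standard normal density $\varphi$ satisfies

$$\varphi(x-\mu)^2/\varphi(x-\mu')=e^{(\mu-\mu')^2}\varphi(x-2\mu+\mu').$$

Tower variables are not descendants of anchors, so changing the anchor mechanisms does not change their law. The expected likelihood ratio of the sample is therefore $\mathbb E\exp(\Delta^2+\Delta'^2)$.

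For a Gaussian $V$ with mean $\mu$ and variance $s^2\le1/8$,

$$\mathbb Ee^{2V^2}=(1-4s^2)^{-1/2}e^{2\mu^2/(1-4s^2)}\le e^{4\mathbb EV^2}.$$

Since $h\ge3$, Cauchy–Schwarz bounds the expected ratio by $\exp(2\mathbb E\Delta^2+2\mathbb E\Delta'^2)\le\exp(5\cdot4^{-h})$. Conditioning successively on the history proves (6).

**Parities.** Call tower $j$ *exposed* if $\ell_j(+1)/\ell_j(-1)\notin[r^{-1/2},r^{1/2}]$. The bound on $n$ gives $\mathbb E_\sigma\Lambda_j\le r^{1/4}$. By (6) and Markov's inequality, a tower is exposed with probability at most $2r^{-1/4}$.

Let $\mathcal E$ be the event that at most half of each group is exposed. Markov's inequality and a union bound give $\mathbb P_\sigma(\mathcal E^c)\le4Nr^{-1/4}\le0.04$ for every $\sigma$.

Under the uniform prior, the bits are independent given the transcript, with means

$$\theta_j=\frac{\ell_j(+1)-\ell_j(-1)}{\ell_j(+1)+\ell_j(-1)}.$$

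Bayes' rule therefore gives

$$\frac{d\mathbb Q_a}{d\mathbb Q}=\prod_{i=1}^N\Big(1+a_i\prod_{j\text{ in group }i}\theta_j\Big).$$

A tower that is not exposed has $|\theta_j|\le1-r^{-1/2}$. On $\mathcal E$, the ratio is thus at most $(1+e^{-\sqrt r/2})^N\le1.01$. For every event $A$, it follows that $\mathbb Q_a(A)\le1.01\,\mathbb Q(A)+0.04\le\mathbb Q(A)+0.05$. ∎

### A.7 Theorems 12 and 14, and Proposition 13

Choose each $\tilde{\mathcal L}_\sigma$ so close to $\mathcal L_\sigma$ that their $n$-sample transcripts are within $0.01$ in total variation. This is possible by the chain rule and Pinsker's inequality, since the one-sample Kullback–Leibler divergence tends to zero uniformly over bounded interventions.

**Parameters.** For both theorems, set $h=\lfloor\log_2\kappa\rfloor$ and $r=\lfloor d^{\delta/4}\rfloor$. For large $d$, we have $\kappa^2\le4\cdot4^h$ and $\delta\ln d\le5\ln r$. Thus (3) gives $n\le4^h\ln(r)/20$. We will use $N\le r^{1/4}/100$ groups, so Lemma 11 applies.

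The two wires representing a product of signs are

$$(pq)^+=(p^+\wedge q^+)\vee(p^-\wedge q^-),\qquad(pq)^-=(p^+\wedge q^-)\vee(p^-\wedge q^+).$$

Hence $O(Nr)$ gates compute $\pi(\sigma)$ and evaluate on it any 3-CNF formula with at most $N$ clauses. One-input AND gates keep the fan-out at most two. The core has $O(Nrh)=O(d^{13\delta/16})$ variables, which is at most $d^\delta$ for large $d$. Choose $L\ge d-d^\delta$ so that the total is $d$. By Lemma 9, every $\tilde{\mathcal L}_\sigma$ belongs to $\mathcal M(d,\kappa)$.

**Theorem 12.** Take $N=1$, and let $\Phi$ accept exactly when $\pi(\sigma)=+1$. Accepted inputs give the first case. Rejected inputs give the second, by Lemma 10. By Lemma 11, the two mixtures of perturbed transcripts are within $0.12$ in total variation. The average success probability of any test is at most $0.56$. ∎

**Theorem 14.** Let $\psi$ be a 3-CNF formula with at most $N$ variables and clauses, where we may assume that $N$ is large. Set $d=(200N)^{\lceil16/\delta\rceil}$, so that $r\ge(100N)^4$, and let $\Phi(\sigma)=\psi(\pi(\sigma))$. Consider the following procedure.

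1. Draw $\sigma$ uniformly, and run the learner on simulated samples from $\mathcal L_\sigma$, stopping it at its time and sample bounds.
2. If it returns an admissible extension, compute $\hat\sigma$ as in Lemma 10.
3. Accept only if $\pi(\hat\sigma)$ satisfies $\psi$.

This takes time polynomial in $N$. The weights are explicit rationals, and the polynomially many Gaussian digits that the learner can read can be simulated within total variation $0.01$. The procedure never accepts an unsatisfiable formula.

Suppose that $a$ satisfies $\psi$. Whenever $\pi(\sigma)=a$, the reference extension of $\tilde{\mathcal L}_\sigma$ has size at most $d^\delta$. On such a model, the learner's guarantee and Lemma 10 give acceptance with probability at least $2/3$. Acceptance depends only on the transcript. Passing to the unperturbed models, then from $\mathbb Q_a$ to $\mathbb Q$, and then to finite precision leaves probability at least

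$$2/3-0.01-0.05-0.01>1/2.$$

Hence 3-SAT is in $\mathsf{RP}$. ∎

**Proposition 13.** Use one tower with anchors $S_2,S_4$, its two input wires, no gates and $L=0$. There are $2h+13$ variables, and the abstract depth is $h+5$. The two values of $\sigma$ have different reference relevant sets.

For $n\le4^h/50$, equation (6) bounds the $\chi^2$-divergence of the unperturbed transcripts by $e^{0.1}-1$. The perturbed transcripts are therefore within $\frac12\sqrt{e^{0.1}-1}+0.02<0.2$ in total variation. The average success probability is below $0.6$. ∎

## Appendix B. Additional Theoretical Results

### B.1 Refinement

**Lemma 15 (Refinement).** *Let $R^\circ$ be admissible. Suppose that each of its new variables has at least two children, and that their child sets are pairwise incomparable. Then every block of every admissible extension is contained in a block of $R^\circ$.*

*Proof.* Let $f(X)$ be the abstract variable of $R^\circ$ whose block contains $X$, and let $\Gamma(X)=f(\mathrm{Ch}(X))$. If $X$ is not in a provided relevant set, exactly one of the following holds:

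- $\Gamma(X)=\{f(X)\}$;
- $f(X)$ is new, and $\Gamma(X)\setminus\{f(X)\}=\mathrm{Ch}(f(X))$ has at least two elements.

Process the blocks $B$ of the other extension with children first. Let $X_0$ be topologically last in $B$, hence relevant, and put $Y=f(X_0)$. We prove $f(X)=Y$ for $X\in B$ in reverse topological order.

If $X$ is in a provided relevant set, then $X_0$ is in the same set. If $X$ is non-relevant, then $\Gamma(X)=\{Y\}$, and the claim follows from the two alternatives.

Otherwise, $X$ and $X_0$ are relevant to the same new variable. By (B2) and both induction hypotheses, $\Gamma(X)$ equals $\Gamma(X_0)$ or $\Gamma(X_0)\cup\{Y\}$. If $\Gamma(X_0)=\{Y\}$, we conclude as before. If not, both $Y$ and $Y'=f(X)$ are new, with

$$\mathrm{Ch}(Y)=\Gamma(X)\setminus\{Y\},\qquad\mathrm{Ch}(Y')=\Gamma(X)\setminus\{Y'\}.$$

If $Y\ne Y'$, acyclicity prevents both from belonging to $\Gamma(X)$. One child set then contains the other, a contradiction. ∎

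### B.2 Faithfulness

Generic linear models are faithful (Spirtes et al., 2000), but equation (2) makes our models non-generic. We therefore establish faithfulness within the family defined by that equation.

**Lemma 16 (Positive Weights).** *Suppose that all edge weights are positive, and that $i,j$ are d-connected given $S$. Then $\det\Sigma_{iS,jS}$ is a non-zero polynomial in the noise variances $\omega$.*

*Proof.* For $v\in S\cup\{i,j\}$, let $f_{uv}$ be the total weight of directed paths from $u$ to $v$ that meet $S$ at most at $v$. Let $T_v=\{u:f_{uv}>0\}$. A vertex $s\in S$ belongs only to $T_s$.

The variable $X_v$ equals $\sum_uf_{uv}e_u$ plus a linear combination of earlier variables in $S$. Row and column operations, followed by Cauchy–Binet, give

$$\det\Sigma_{iS,jS}=\sum_{|U|=|S|+1}\det f_{U,iS}\,\det f_{U,jS}\prod_{u\in U}\omega_u.$$

By d-connection, there is a walk from $i$ to $j$ whose colliders are in $S$ and whose other vertices are outside $S$. Splitting it at the colliders gives a sequence $i=v_0,\dots,v_{k+1}=j$, with inner terms in $S$, in which consecutive sets $T_{v_l}$ intersect. Take a shortest such sequence, so that non-consecutive sets are disjoint.

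Choose $u_l\in T_{v_l}\cap T_{v_{l+1}}$, and let $U=\{u_0,\dots,u_k\}\cup(S\setminus\{v_1,\dots,v_k\})$. The rows indexed by $U\cap S$ are unit vectors. After eliminating them, both minors are bidiagonal with positive diagonal. The corresponding monomial has a non-zero coefficient. ∎

**Lemma 17 (Faithful Perturbation).** *Suppose that a Gaussian model has a parametrically consistent admissible extension, and that its provided vectors all equal the scalar $1$. Then arbitrarily small changes of the weights, variances, new vectors and abstract coefficients preserve (2) and ensure (R4).*

*Proof.* Take as free parameters a number $v_{XX'}$ for each low-level edge, the unnormalized new vectors, the abstract edge coefficients and the noise variances. Inside blocks, set $w_{XX'}=v_{XX'}$, which determines the vectors $s_Z$ in (1). For an edge from $X\in R_Y$ to $X'\in B_Z$, with $Y\ne Z$, set

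$$w_{XX'}=v_{XX'}\,\frac{m_{YZ}\,t_Y(X)}{\sum_{X''\in B_Z}v_{XX''}\,s_Z(X'')}.$$

This rational parametrization satisfies (2). At $v=W$ and the original remaining parameters, it is defined and returns the original model. At every positive parameter point, it is defined and gives positive weights.

Consider the following finitely many rational functions: the determinants of Lemma 16 for all d-connected triples of both models; the total effects between low-level or abstract variables joined by a directed path; and the entries of each $s_Z$.

The last two kinds are positive at positive parameter points. The first kind is not identically zero, by Lemma 16. For the abstract model, this uses that its noise variances $\sum_{X\in B_Z}s_Z(X)^2\omega_X$ vary independently, because the blocks are disjoint. All these functions are therefore non-zero on a dense set. On this set, both models are faithful and no paths cancel.

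Finally, the abstract noise terms are sums over disjoint blocks of independent Gaussians, with non-zero coefficients. Each sum is correlated with each of its terms given any other noise variables. Two of its terms are correlated given the sum and any other noise variables. These are all the d-connections of the noise graph, so it is faithful as well. ∎
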